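\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\qcav}{qcav}

\title{Personalized pricing under strategic market segmentation with additive private tastes: irrelevance and a sharp bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiproduct seller observes a state that shifts the values of her products, and she segments the market by cheap talk. Hu and Lei showed that segment-specific prices are worthless to her when consumers have no private information. We give unit-demand consumers private tastes that are additive, integrable and independent of the state. If demand aggregates into $J$ blocks of products ($N$ products always form $N$ blocks), personalized pricing multiplies the seller's highest equilibrium profit by at most an explicit constant $\rho_J$. Here $\rho_1=1$, $\rho_2=5$, $\rho_3\approx13.24$ and $\rho_J\sim\frac12J^2\ln J$. The constant is best possible for every $J$. Irrelevance thus extends to all one-block demands, including logit. Under a regularity condition, no other demand gives irrelevance in every market. When the blocks' taste shocks are independent, the best constant is $J$.
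\end{abstract}

\section{Introduction}

Buyers and sellers usually each know something that the other does not. A dealer knows which cars are reliable, while the customer knows which one he enjoys driving. A booking platform knows the condition of each hotel, while the traveler knows where he wants to stay. The seller's advice sorts consumers into segments with different beliefs, but consumers who hear the same advice still make different choices.

Hu and Lei (2023) ask whether such a seller gains from charging different prices to different segments when her advice is cheap talk. Their answer is no. Credibility requires equal profits across segments, and a single price list with equal margins delivers that common profit. Their argument relies on the consumers in a segment being identical, and their concluding remarks name consumers' private information as a further source of personalized pricing.

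We determine how much of their result survives when consumers are privately informed. Each consumer's value for each product includes a private taste shock, as in additive random utility models. The shocks have finite means and are independent of the seller's information. Their joint distribution is otherwise arbitrary. Equal margins need no longer be optimal, and a low price intended for one segment can draw away the high-paying customers of another.

The answer depends on the number of \emph{blocks} in demand, where a block is a set of products that enters consumer surplus through a single index. With $J$ blocks, the seller's highest equilibrium profit under personalized pricing is at most
\begin{equation}\label{eq:rho}
\rho_J=\sum_{k=1}^J\beta_k,
\qquad\text{where}\quad
\beta_k=\inf_{r>1}\frac{k(r+k-1)\ln r}{r-1},
\end{equation}
times her highest equilibrium profit under a uniform price list. No smaller constant works (Proposition~\ref{prp:main}). The bound does not depend on the prior, the values, the costs or the number of segments.

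Since $\rho_1=1$, personalized pricing is irrelevant for every one-block demand, however many products there are. This class contains Hu and Lei's model, logit demand, and arbitrary private outside options with finite mean. Among demands that are smooth and have unique, continuous monopoly prices, one block is also necessary for irrelevance to hold in every market (Proposition~\ref{prp:converse}). With two blocks, personalized pricing can raise profits by a factor arbitrarily close to five, and never by more.

The proof constructs a price list under which every product earns enough from consumers who prefer it to all lower-margin products. One such list guarantees a profit in all sufficiently good segments at once. The main step is a descending-price argument, which shows that if no product can be protected in this way, then monopoly profit is itself small.

In Section~\ref{sec:credence} we consider a credence goods expert whose client can only accept or reject the recommended treatment. There, irrelevance holds for every distribution of additive tastes with finite means. Section~\ref{sec:discuss} shows that the best constant falls to $J$ when the blocks' shocks are independent, and that no finite bound exists when tastes interact with the state.

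\section{Literature}

The closest paper is Hu and Lei (2023), whose model we adopt and whose main result is the case of Proposition~\ref{prp:main} without taste shocks. Like them, we rely on Lipnowski and Ravid (2020), who characterize a cheap-talk sender's highest payoff when her preferences do not depend on the state. Lemma~\ref{lmm:secure} below is their securability argument. Chakraborty and Harbaugh (2010, 2014) show that comparative cheap talk can be credible and persuasive, in the later paper with privately informed buyers in discrete choice models. Our question is how much the seller gains when prices may vary with the message.

Malueg and Snyder (2006) bound the relative profitability of third-degree price discrimination by the number of markets, under conditions on demand and costs. Bergemann, Castro, and Weintraub (2022) obtain a factor of two when segment profits are concave and have a common support. Both papers treat one product and exogenous segments. In our model the segments must be credible, so the worst segment determines profits, and the loss comes from substitution among products.

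Bergemann, Heumann, and Morris (2022) and Cai, Li, and Wu (2025) let the seller commit to a disclosure policy together with a single menu. The latter paper gives constant-factor guarantees for simple prices. Our seller cannot commit to a disclosure policy. Babaioff et al.\ (2020) study cannibalization when a unit-demand buyer's marginal value distributions are known and their correlation is adversarial. Here the joint distribution of tastes is known, and the price list must withstand shifts in its location.

Our blocks are built on the surplus function and inclusive values of McFadden (1981). The optimality of equal margins in logit and related models is well known (Anderson and de Palma 1992; Zhang, Rusmevichientong, and Topaloglu 2018). Lemma~\ref{lmm:blocks} is a version of that fact, and the one-block case follows easily from it. The main new results are the sharp bound for $J\ge2$ and the converse.

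Finally, the numbers $\beta_k$ are known from risk aggregation. For $k\geq 3$, Vovk and Wang (2020) show that $\beta_k/k$ is the exact factor that turns the harmonic mean of $k$ p-values into a valid p-value. The truncation in Lemma~\ref{lmm:key} is modeled on the dual bounds of Embrechts and Puccetti (2006), and the coupling in Lemma~\ref{lmm:coupling} is that of Wang and Wang (2011) and Wang, Peng, and Yang (2013). Our worst-case example also places rare consumers at widely separated scales, a familiar device in multiproduct pricing (e.g., Hart and Nisan 2019).

\section{Model}

A seller (she) offers products $a_1,\dots,a_N$ to a continuum of consumers. Each consumer (he) buys at most one product, and $a_0$ stands for no purchase. A state $\omega\in\Omega$ is drawn from the common prior $\mu_0$. Each consumer also has a taste vector $\eps\in\R^N$, drawn from a distribution $F$ independently of $\omega$. We assume throughout that each $\eps_n$ is integrable. Hu and Lei's model is the case $\eps=0$.

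\paragraph{Payoffs.}
If a consumer buys $a_n$ at price $p(a_n)\geq0$, he receives $v(\omega,a_n)+\eps_n-p(a_n)$, where $v(\cdot,a_n)$ is $\mu_0$-integrable. The seller receives the \emph{margin} $m_n=p(a_n)-c(a_n)$, where $c(a_n)\ge0$ is her cost. Both receive zero from $a_0$. We identify a price list with its margin vector $m$. A belief $\mu$ matters only through the \emph{surplus vector} $s(\mu)$, where
\[
s_n(\mu)=\E_\mu[v(\omega,a_n)]-c(a_n).
\]
A \emph{market} is a specification of $(\Omega,\mu_0,v,c)$.

\paragraph{Timing.}
Prices are posted first. The seller then learns $\omega$ and the consumer learns $\eps$, each privately. The seller sends a cheap-talk message, and the consumer chooses. Under \emph{uniform pricing} one price list applies after every message. Under \emph{personalized pricing} each message has its own list. In neither case can prices depend on $\eps$.

\paragraph{Demand.}
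For $u\in\R^N$, let
\[
G(u)=\E\max\{0,\,u_1+\eps_1,\dots,u_N+\eps_N\}.
\]
This function is convex and nondecreasing. The subdifferential of an expectation of convex functions is the expectation of their subdifferentials. Hence $\partial G(s-m)$ is the set of vectors of purchase probabilities that optimal choices can generate at surplus $s$ and margins $m$, as tie-breaking varies.

\paragraph{Equilibrium segmentation.}
A \emph{segmentation} is a finite family $\{w_k,\mu_k\}_{k=1}^K$ with $w_k>0$, $\sum_kw_k=1$ and $\sum_kw_k\mu_k=\mu_0$. It is an \emph{equilibrium segmentation} under the lists $m^1,\dots,m^K$ if there are demand vectors $x^1,\dots,x^K$ with
\begin{align}
&x^k\in\partial G(s(\mu_k)-m^k)&&\text{for all }k,\tag{IC-C}\\
&m^k\cdot x^k=m^{k'}\cdot x^{k'}&&\text{for all }k,k'.\tag{IC-S}
\end{align}
The common value in (IC-S) is the seller's payoff. Let $V^P$ be the supremum of this payoff over all lists and equilibrium segmentations. Let $V^U$ be the supremum subject to $m^1=\dots=m^K$. We call these her highest equilibrium payoffs under personalized and uniform pricing.

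\subsection{Seller's highest equilibrium payoff}

With ties broken in the seller's favor, her profit at surplus $s$ is
\begin{equation}\label{eq:pi}
\pi(s;m)=\max_{x\in\partial G(s-m)}m\cdot x
=\lim_{\lambda\downarrow0}\frac{G(s-m+\lambda m)-G(s-m)}{\lambda}.
\end{equation}
Since $\partial G$ is bounded and has a closed graph, $\pi$ is upper semicontinuous. Raising all negative margins to zero never lowers $\pi$, so we may restrict attention to $m\ge0$. Monopoly profit is
\begin{equation}\label{eq:pistar}
\pi^*(s)=\sup_m\pi(s;m)=\sup\{(s-u)\cdot x:\ u\in\R^N,\ x\in\partial G(u)\}.
\end{equation}
It is convex and nondecreasing, and the subgradient inequality gives $0\le\pi^*\le G$. Write $\one=(1,\dots,1)$. The convex function $\lambda\mapsto\pi^*(s+\lambda\one)$ tends to $0$ as $\lambda\to-\infty$ and to $\infty$ as $\lambda\to\infty$. It is therefore strictly increasing wherever it is positive.

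For a function $f$ of the surplus vector, let $\qcav f(\mu_0)$ be the supremum of $\min_kf(s(\mu_k))$ over all segmentations. This is the quasiconcave envelope of $\mu\mapsto f(s(\mu))$ at the prior.

\begin{lmm}\label{lmm:secure}
We have $V^U=\sup_{m\ge0}\qcav\pi(\cdot\,;m)(\mu_0)$ and $V^P=\qcav\pi^*(\mu_0)$.
\end{lmm}

\begin{proof}
Both upper bounds follow from (IC-S), and zero margins give payoff zero. For the lower bounds, fix $t>0$. Consider a continuous path $(s_\lambda,m_\lambda)$, $\lambda\in[0,1]$, with $\pi<t$ at the start and $\pi\ge t$ at the end. By upper semicontinuity there is a first $\lambda>0$ at which $\pi\ge t$. There, the interval $m_\lambda\cdot\partial G(s_\lambda-m_\lambda)$ contains a number at least $t$. By the closed graph property it also contains a number at most $t$. Hence it contains $t$.

Suppose $\pi(s(\mu_k);m)\ge t$ for all $k$. If $\pi(s(\mu_0);m)\ge t$, the trivial segmentation gives at least $t$. Otherwise, the observation gives beliefs $\mu_0+\lambda_k(\mu_k-\mu_0)$, with $\lambda_k\in(0,1]$, at which the profit can be exactly $t$. With weights proportional to $w_k/\lambda_k$, they form an equilibrium segmentation under $m$.

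Suppose instead that $\pi^*(s(\mu_k))>t$ for all $k$. Choose $m^k\ge0$ with $\pi(s(\mu_k);m^k)\ge t$, and apply the observation to the path $(s(\mu_k),\lambda m^k)$. This gives personalized lists with profit exactly $t$ in every segment.
\end{proof}

\subsection{Blocks of products}

Say that $F$ \emph{has $J$ blocks} if the products can be partitioned into $J$ sets so that
\begin{equation}\label{eq:blocks}
G(u)=\E\max\{0,\,I_1(u)+\eta_1,\dots,I_J(u)+\eta_J\}\qquad\text{for all }u.
\end{equation}
Here $\eta$ is an integrable random vector. Each index $I_j$ depends only on the coordinates in the $j$th set, is convex and nondecreasing, and satisfies $I_j(u+\lambda\one)=I_j(u)+\lambda$. Every $F$ has $N$ blocks, with $I_n(u)=u_n$ and $\eta=\eps$. Many distributions also have fewer.

\begin{eg}\label{eg:blocks}
If the products fall into $J$ brands and each consumer has one shock per brand, there are $J$ blocks, and $I_j$ is the largest $u_n$ in brand $j$. In particular, there is one block when $\eps=0$, and also when consumers differ only in their outside options.

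Logit demand has $G(u)=\ln(1+e^{I(u)})$ with $I(u)=\ln\sum_ne^{u_n}$. This is \eqref{eq:blocks} with $J=1$ and a logistic $\eta_1$. Nested logit demand also has one block if no purchase forms a nest of its own. In that case $I(u)=\ln\sum_b(\sum_{n\in b}e^{u_n/\gamma_b})^{\gamma_b}$, where $b$ ranges over the product nests and $\gamma_b\in(0,1]$.
\end{eg}

Let $\tilde G$, $\tilde\pi$ and $\tilde\pi^*$ refer to a seller with $J$ products and taste vector $\eta$. Thus $G=\tilde G\circ I$, where $I=(I_1,\dots,I_J)$.

\begin{lmm}\label{lmm:blocks}
If $m$ equals $\tilde m_j$ throughout block $j$ for each $j$, then $\pi(s;m)=\tilde\pi(I(s);\tilde m)$. Moreover, $\pi^*(s)=\tilde\pi^*(I(s))$.
\end{lmm}

\begin{proof}
For any $m$, put $\tilde m=I(s)-I(s-m)$. This agrees with the statement when $m$ is constant on blocks. Convexity gives $I(s-m+\lambda m)\le I(s-m)+\lambda\tilde m$ for $\lambda\in[0,1]$, with equality when $m$ is constant on blocks. Since $\tilde G$ is nondecreasing, \eqref{eq:pi} gives $\pi(s;m)\le\tilde\pi(I(s);\tilde m)$, with equality in the same case. Both claims follow.
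\end{proof}

\subsection{Irrelevance of personalized pricing and its limits}

The constants in \eqref{eq:rho} begin as follows, with the last two columns rounded.
\[
\begin{array}{c|cccc}
J&1&2&3&4\\\hline
\beta_J&1&4&8.24&12.87\\
\rho_J&1&5&13.24&26.11
\end{array}
\]
Appendix~\ref{app:constants} shows that $\rho_J\sim\frac12J^2\ln J$. Our main result is that $\rho_J$ is exactly the worst-case gain from personalized pricing.

\begin{prp}\label{prp:main}
Let $1\le J\le N$.
\begin{enumerate}
\item[(a)] Suppose $F$ has $J$ blocks. For each $t>0$ there is a list $m\ge0$, depending only on $F$ and $t$, such that
\[
\pi(s;m)\ge t/\rho_J\qquad\text{for every $s\in\R^N$ with }\pi^*(s)\ge t.
\]
Consequently $V^U\le V^P\le\rho_JV^U$ in every market. In particular, $V^P=V^U$ when $F$ has one block.
\item[(b)] For every $\rho'<\rho_J$, there are a bounded taste distribution with $J$ blocks and a market with $N$ products and $J+1$ states in which $V^P>\rho'V^U$.
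\end{enumerate}
\end{prp}

When $\eps=0$, the list in part (a) is the common margin $t$, and it earns exactly $t$ in every segment with $\pi^*\ge t$. Taking $t=\min_k\pi^*(s(\mu_k))$ recovers Proposition~1 of Hu and Lei (2023). With private tastes the list may earn different amounts in different segments. The seller then restores her indifference by moving the segments toward the prior, as in Lemma~\ref{lmm:secure}.

Part (b) is proved in Appendix~\ref{app:sharp}. Part (a) rests on three lemmas. For $\sigma\in\R^N$ and $m\ge0$, define the \emph{protected demand} for product $n$ by
\[
y_n(\sigma,m)=\Pr\Big[\sigma_n+\eps_n-m_n\ge\max\big\{0,\ \max_{i:\,m_i<m_n}(\sigma_i+\eps_i-m_i)\big\}\Big].
\]
It counts the consumers who, at surplus $\sigma$, like $a_n$ at least as much as no purchase and every product with a strictly lower margin. Say that $m$ is \emph{$\tau$-supported at $\sigma$} if $m_ny_n(\sigma,m)\ge\tau$ for every $n$ with $m_n>0$.

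\begin{lmm}\label{lmm:protect}
Suppose $m$ is $\tau$-supported at $\sigma$ and all its coordinates are positive. Then $\pi(s;m)\ge\tau$ whenever $s_n\ge\sigma_n$ for at least one $n$.
\end{lmm}

\begin{proof}
Let $n$ maximize $s_n-\sigma_n$. In moving from $\sigma$ to $s$, product $n$ gains at least as much as any other option, including $a_0$. So each consumer counted in $y_n(\sigma,m)$ has, at $s$, an optimal choice with margin at least $m_n$. The other consumers yield nonnegative profits.
\end{proof}

Let $T_n(\sigma)$ be the supremum of those $\tau\ge0$ for which some list with $m_n>0$ is $\tau$-supported at $\sigma$. By Markov's inequality, $0\le T_n(\sigma)\le\E(\sigma_n+\eps_n)_+$.

\begin{lmm}\label{lmm:T}
The coordinatewise maximum of two lists that are $\tau$-supported at $\sigma$ is $\tau$-supported at $\sigma$. The supremum defining $T_n(\sigma)$ is attained, and $T_n$ is continuous.
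\end{lmm}

\begin{proof}
The first claim holds because $y_n$ is nondecreasing in $m_i$ for every $i\ne n$.

Suppose $m^\nu$ is $\tau^\nu$-supported at $\sigma^\nu$, with $m^\nu_n>0$, $\sigma^\nu\to\sigma$ and $\tau^\nu\to\tau>0$. The positive coordinates of $m^\nu$ are at least $\tau^\nu$. They are also bounded above, because integrability gives $z\Pr[\sigma^\nu_i+\eps_i\ge z]\to0$ as $z\to\infty$, uniformly in $\nu$. Along a subsequence, therefore, the $m^\nu$ have a common support and converge to a list $m$ with that support. If $m_j<m_i$, then $m_j^\nu<m_i^\nu$ for large $\nu$. So a consumer counted in $y_i(\sigma^\nu,m^\nu)$ for infinitely many $\nu$ is counted in $y_i(\sigma,m)$. Hence $y_i(\sigma,m)\ge\limsup_\nu y_i(\sigma^\nu,m^\nu)$, and $m$ is $\tau$-supported at $\sigma$. Since every list is $0$-supported, this proves attainment and upper semicontinuity.

For lower semicontinuity, let $m$ be $\tau$-supported at $\sigma$ and let $\theta\in(0,1)$. Replacing $m$ by $\theta m$ preserves the order of the margins. If $m_i>0$, it relaxes each inequality defining $y_i$ by a positive constant, namely $(1-\theta)m_i$ or $(1-\theta)(m_i-m_j)$. Thus $\theta m$ is $\theta\tau$-supported at all points close enough to $\sigma$.
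\end{proof}

The next lemma is the source of the constant.

\begin{lmm}\label{lmm:key}
If $T_n(\sigma)\le\tau$ for all $n$, then $\pi^*(\sigma)\le\rho_N\tau$.
\end{lmm}

\begin{proof}
Fix a set $Q$ of $k\geq1$ products. For $n\in Q$, let
\[
\xi_n=\sigma_n+\eps_n-\max\big\{0,\ \max_{i\notin Q}(\sigma_i+\eps_i)\big\}.
\]
This is the surplus from $a_n$ when the products outside $Q$ are available at cost. We first show that
\begin{equation}\label{eq:tail}
H\Pr\big[\max_{n\in Q}\xi_n\ge H\big]\le\beta_k\tau\qquad\text{for all }H>0.
\end{equation}

\emph{Step 1: a potential.} Fix $r>1$ and $\tau'>\tau$. Put $\ell=H/(r+k-1)$ and $h=r\ell$, so that $H-k\ell=h-\ell$. Consider lists $m\in[0,h]^Q$, with zero margins outside $Q$. For $z>0$, define
\[
W_z(m)=\max\big\{0,\ \max_{i\in Q:\,m_i<z}(\xi_i-m_i)\big\},
\qquad
D(m)=\sum_{i\in Q}(\ell-m_i)_+.
\]
If $m_n>0$, then $y_n(\sigma,m)=\Pr[\xi_n-m_n\ge W_{m_n}(m)]$. Define the random variable
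\[
\Phi(m)=\min\Big\{h-\ell,\ \min_{z\in[\ell,h]}\big[h-z+(W_z(m)-D(m))_+\big]\Big\}.
\]
For each taste vector, $W_z(m)$ is lower semicontinuous in $(z,m)$. So the inner minimum is attained, and $\Phi$ is lower semicontinuous. By Fatou's lemma, so is $\E\Phi$. The set
\[
\mathcal M=\Big\{m\in[0,h]^Q:\ \E\Phi(m)\le\tau'\sum_{i\in Q}\ln\frac{h}{\max\{m_i,\ell\}}\Big\}
\]
is therefore compact. It contains $(h,\dots,h)$, where $z=h$ gives $\Phi=0$. Let $m$ minimize $\sum_im_i$ over $\mathcal M$. We show that $m=0$.

\emph{Step 2: no margin lies in $(0,\ell]$.} Suppose $0<m_n\le\ell$, and let $m'$ be $m$ with $m_n$ replaced by zero. We claim that $\Phi(m')\le\Phi(m)$. This is clear if $\Phi(m)=h-\ell$. Otherwise the inner minimum for $m$ is attained at some $z>\ell\ge m_n$. Then $W_z$ rises by at most $m_n$ and $D$ rises by exactly $m_n$, which proves the claim. The sum of logarithms is unchanged, so $m'\in\mathcal M$. This contradicts the choice of $m$.

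\emph{Step 3: no margin is positive.} Suppose $m\ne0$. By hypothesis, some $n$ has $m_n>0$ and $m_ny_n(\sigma,m)\le\tau$. By Step 2, $m_n>\ell$. Take $\delta>0$ so small that $m_n-\delta>\ell$ and no margin lies in $[m_n-\delta,m_n)$. Let $m'$ be $m$ with $m_n$ lowered by $\delta$, and let
\[
E_\delta=\{\xi_n-m_n+\delta>W_{m_n}(m)\}.
\]
We claim that $\Phi(m')\le\Phi(m)$ outside $E_\delta$, and that $\Phi(m')\le\Phi(m)+\delta$ on $E_\delta$. This is clear if $\Phi(m)=h-\ell$. Otherwise let $z$ attain the inner minimum for $m$. We have $D(m')=D(m)$, and there are four cases.
\begin{itemize}
\item If $z\le m_n-\delta$, then $W_z(m')=W_z(m)$.
\item If $z>m_n-\delta$ and $E_\delta$ fails, then $W_z(m)\ge W_{m_n}(m)\ge\xi_n-m_n'$. Again $W_z(m')=W_z(m)$.
\item If $z>m_n$ and $E_\delta$ holds, then $W_z(m')\le W_z(m)+\delta$.
\item If $m_n-\delta<z\le m_n$ and $E_\delta$ holds, use $z'=m_n-\delta$ for $m'$. Then $W_{z'}(m')=W_z(m)$ and $h-z'\le h-z+\delta$.
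\end{itemize}
This proves the claim, so $\E\Phi$ rises by at most $\delta\Pr[E_\delta]$. As $\delta\downarrow0$, $\Pr[E_\delta]$ decreases to $y_n(\sigma,m)\le\tau/m_n$. Meanwhile the right side of the inequality defining $\mathcal M$ rises by
\[
\tau'\ln\frac{m_n}{m_n-\delta}\ge\frac{\delta\tau'}{m_n}.
\]
Since $\tau'>\tau$, we get $m'\in\mathcal M$ for small $\delta$, a contradiction.

Thus $0\in\mathcal M$. When $\max_{n\in Q}\xi_n\ge H$, we have $W_z(0)-D(0)\ge H-k\ell=h-\ell$ for all $z\in[\ell,h]$, and so $\Phi(0)=h-\ell$. Therefore
\[
\frac{r-1}{r+k-1}\,H\Pr\big[\max_{n\in Q}\xi_n\ge H\big]\le\E\Phi(0)\le\tau'k\ln r.
\]
Letting $\tau'\downarrow\tau$ and taking the infimum over $r$ proves \eqref{eq:tail}.

\emph{Step 4: adding up.} Take any list $m\ge0$ and any optimal consumer choices at $\sigma$. Relabel the products so that $m_1\ge\dots\ge m_N$, and put $m_{N+1}=0$. Let $q_k$ be the probability of a purchase from $Q=\{1,\dots,k\}$. Profit equals
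\[
\sum_{k=1}^N(m_k-m_{k+1})\,q_k.
\]
A consumer who buys $a_n$ with $n\le k$ weakly prefers it to $a_0$ and to each $a_i$ with $i>k$. For this $Q$, he therefore has $\xi_n\ge m_k-m_{k+1}$. By \eqref{eq:tail}, the $k$th term is at most $\beta_k\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:main}(a)]
By Lemma~\ref{lmm:blocks}, it suffices to construct the list when $J=N$. Put $\tau=t/\rho_N$. Choose $B>0$ so large that, for all $n$,
\[
\E(\eps_n-B)_+<\tau\qquad\text{and}\qquad\Pr[B+\eps_n\ge3t]\ge\tfrac12.
\]
The first condition gives $T_n(\sigma)<\tau$ whenever $\sigma_n=-B$. The second gives $\pi^*(\sigma)\ge\pi(\sigma;3t\one)>t$ whenever some $\sigma_n=B$.

Consider the map that sends $\sigma\in[-B,B]^N$ to the point of this cube nearest to $(\sigma_n+\tau-T_n(\sigma))_{n=1}^N$. It is continuous by Lemma~\ref{lmm:T}, so Brouwer's theorem gives a fixed point $\sigma$. No coordinate equals $-B$, since that would require $T_n(\sigma)\ge\tau$. Hence $T_n(\sigma)\le\tau$ for all $n$, and Lemma~\ref{lmm:key} gives $\pi^*(\sigma)\le t$. So no coordinate equals $B$ either, and $T_n(\sigma)=\tau$ for all $n$.

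For each $n$, choose a list that is $\tau$-supported at $\sigma$ and has a positive $n$th coordinate. By Lemma~\ref{lmm:T}, their coordinatewise maximum $m$ is $\tau$-supported at $\sigma$, and all its coordinates are positive.

Now let $\pi^*(s)\ge t$. If $s_n<\sigma_n$ for all $n$, then for small $\delta>0$ we would have $\pi^*(\sigma)\ge\pi^*(s+\delta\one)>\pi^*(s)\ge t$, which is false. So Lemma~\ref{lmm:protect} applies, and $\pi(s;m)\ge\tau$.

Finally, let $0<t<V^P$. Some segmentation has $\pi^*\ge t$ in every segment. The list just constructed earns at least $t/\rho_J$ in each of them, so $V^U\ge t/\rho_J$ by Lemma~\ref{lmm:secure}.
\end{proof}

\subsection{When is personalized pricing always irrelevant?}

Proposition~\ref{prp:main}(b) concerns the worst taste distribution. We can also decide, for a given well-behaved distribution, whether irrelevance holds. Call $F$ \emph{regular} if $G$ is twice continuously differentiable with a positive definite Hessian, and $\pi(s;\cdot)$ has a unique maximizer $m(s)\in\R^N$ that is continuous in $s$. Logit demand is regular.

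\begin{prp}\label{prp:converse}
For a regular $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] $V^P=V^U$ in every market.
\item[(ii)] $V^P=V^U$ in every market with two equally likely states.
\item[(iii)] $F$ has one block.
\end{enumerate}
\end{prp}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

Under a regular one-block demand, raising all prices by the same amount leaves the products' relative shares unchanged. So if a regular demand lacks this property, personalized pricing is strictly profitable in some two-state market.

\section{Application to credence goods markets}\label{sec:credence}

In the credence goods game of Hu and Lei (2023), an expert posts prices, observes the state and recommends one treatment, which the client accepts or rejects. We give the client a private taste vector $\eps$ and leave $v$ and $c$ general. Under personalized pricing, the expert may use finitely many messages, each naming a treatment and its price. Let
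\[
R_n(z)=\max_{m\ge0}\,m\Pr[z+\eps_n\ge m],\qquad R(s)=\max_nR_n(s_n).
\]
The first maximum exists by upper semicontinuity and integrability. The function $R_n$ is the monopoly profit from $a_n$ alone. It is thus continuous, has limits $0$ and $\infty$, and is strictly increasing where positive.

\begin{prp}\label{prp:credence}
For every integrable additive taste vector independent of the state, the expert's highest equilibrium payoff is $\qcav R(\mu_0)$, with or without personalized pricing.
\end{prp}

\begin{proof}
All segments yield the same profit, and segment $k$ yields at most $R(s(\mu_k))$. This gives the upper bound in both regimes.

Conversely, take a segmentation with $R(s(\mu_k))\ge t>0$ for all $k$. Define $\sigma_n$ by $R_n(\sigma_n)=t$, and post a margin $m_n$ that attains $R_n(\sigma_n)$. Let the client accept when indifferent and keep his prior after an unexpected recommendation. If $s_n(\mu_0)\ge\sigma_n$ for some $n$, the expert earns at least $t$ by always recommending the treatment that is most profitable at the prior.

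Otherwise, assign to each segment a treatment $n$ with $s_n(\mu_k)\ge\sigma_n$. Merge the segments assigned to the same treatment, which preserves this inequality. Move each merged belief toward $\mu_0$ until $s_n=\sigma_n$, and reweight as in Lemma~\ref{lmm:secure}. Every recommendation in use now earns exactly $t$, and any other earns at most $R(s(\mu_0))\leq t$. This is an equilibrium under a uniform list.
\end{proof}

When $\eps=0$ we have $R=\pi^*$, which gives Hu and Lei's formula for the expert's payoff. Comparing Propositions~\ref{prp:main} and~\ref{prp:credence} shows that, with additive tastes, personalized pricing has value only because consumers can switch between products.

\section{Discussion}\label{sec:discuss}

We now examine the roles of correlation and additivity.

\subsection{When tastes are independent}

The worst case in Proposition~\ref{prp:main} uses strongly correlated tastes. Under independence the constant is smaller.

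\begin{prp}\label{prp:indep}
If $F$ has $J$ blocks and $\eta_1,\dots,\eta_J$ are independent, then Proposition~\ref{prp:main}(a) holds with $J$ in place of $\rho_J$. No smaller constant works, even for $N=J$ products with identically distributed shocks.
\end{prp}

\begin{proof}
By Lemma~\ref{lmm:blocks}, assume $N=J$ and $\eps=\eta$. Put $\tau=t/J$. Define $\sigma_n$ by $R_n(\sigma_n)=\tau$, and let $m_n$ attain this profit, so that $m_n\ge\tau$. Since $\pi^*(s)\le\sum_nR_n(s_n)$, any $s$ with $\pi^*(s)\ge t$ has $s_n\ge\sigma_n$ for some $n$. Let $Z$ be the event that $s_i+\eps_i\ge m_i$ for some $i\ne n$. On $Z$ the consumer buys something. Outside $Z$ he buys $a_n$ if $\sigma_n+\eps_n\ge m_n$. By independence,
\[
\pi(s;m)\ge\tau\Pr[Z]+(1-\Pr[Z])\,m_n\Pr[\sigma_n+\eps_n\ge m_n]=\tau.
\]

For sharpness, let each $\eps_n$ equal $L$ with probability $1/L$ and zero otherwise, where $L$ is large. Take equally likely states $\omega_1,\dots,\omega_{J+1}$. In state $\omega_i$ with $i\le J$, product $i$ has surplus $J$ and the others have surplus $-(J+1)(J+L)$. In state $\omega_{J+1}$, all products have surplus $-(J+1)J$. The common margin $J$ earns $J$ in each of the first $J$ states. The common margin $L-(J+1)J$ earns $J-o(1)$ in the last state as $L\to\infty$. Thus $V^P\ge J-o(1)$.

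Now fix a uniform list $m\ge0$ and a segmentation. If some $m_i>\sqrt L$, take a segment with $\mu(\omega_i)\ge1/(J+1)$. There only $a_i$ can sell at a positive margin, and only to consumers with $\eps_i=L$. Profit is at most $(L+J)/L$. If all margins are at most $\sqrt L$, take a segment with $\mu(\omega_{J+1})\ge1/(J+1)$. There $s(\mu)\le0$, so profit is at most $\sqrt L\cdot J/L$. Hence $V^U\le1+o(1)$.
\end{proof}

\subsection{When tastes interact with the state}

Additivity means that all consumers revise their values by the same amounts when they hear a message. Without it there is no finite bound, even for one product.

\begin{eg}
There are two equally likely states. Independently of the state, a consumer is of type 1 with probability $1-\delta$ and of type 2 with probability $\delta$. Value net of cost is as follows.
\[
\begin{array}{c|cc}
&\omega_1&\omega_2\\\hline
\text{type 1}&1&-1\\
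\text{type 2}&-1/\delta&1/\delta
\end{array}
\]
Revealing the state and charging margins $1$ and $(1-\delta)/\delta$ earns $1-\delta$ in both states. Now consider a uniform margin $m>0$. Some segment has $\mu(\omega_1)\ge1/2$, and nobody there buys unless $m\le1$. Some segment has $\mu(\omega_2)\ge1/2$, and only type 2 can buy there. So the uniform payoff is at most $\delta$, and the ratio is unbounded as $\delta\to0$.
\end{eg}

\subsection{Concluding remarks}

Private information on the consumer's side does not by itself make personalized pricing valuable to a seller who relies on cheap talk. With additive tastes independent of the state, the possible gain is governed by how consumers substitute among her products. It is zero with one block, and its worst case is the factor $\rho_J$ with $J$ blocks. Our worst-case markets rely on small groups with very high values. We have not determined the largest gain within parametric families such as probit or mixed logit.

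\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, S. P., and A. de Palma. 1992. ``Multiproduct Firms: A Nested Logit Approach.'' \emph{Journal of Industrial Economics} 40: 261--276.
\item Babaioff, M., M. Feldman, Y. A. Gonczarowski, B. Lucier, and I. Talgam-Cohen. 2020. ``Escaping Cannibalization? Correlation-Robust Pricing for a Unit-Demand Buyer.'' arXiv:2003.05913.
\item Bergemann, D., F. Castro, and G. Weintraub. 2022. ``Third-Degree Price Discrimination versus Uniform Pricing.'' \emph{Games and Economic Behavior} 131: 275--291.
\item Bergemann, D., T. Heumann, and S. Morris. 2022. ``Screening with Persuasion.'' arXiv:2212.03360.
\item Cai, Y., Y. Li, and J. Wu. 2025. ``Multi-Dimensional Screening with Endogenous Information Disclosure.'' arXiv:2502.17809.
\item Chakraborty, A., and R. Harbaugh. 2010. ``Persuasion by Cheap Talk.'' \emph{American Economic Review} 100: 2361--2382.
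\item Chakraborty, A., and R. Harbaugh. 2014. ``Persuasive Puffery.'' \emph{Marketing Science} 33: 382--400.
\item Embrechts, P., and G. Puccetti. 2006. ``Bounds for Functions of Dependent Risks.'' \emph{Finance and Stochastics} 10: 341--352.
\item Hart, S., and N. Nisan. 2019. ``Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity.'' \emph{Journal of Economic Theory} 183: 991--1029.
\item Hu, X., and H. Lei. 2023. ``Irrelevance of Personalized Pricing under Strategic Market Segmentation.'' arXiv:2303.13295.
\item Lipnowski, E., and D. Ravid. 2020. ``Cheap Talk with Transparent Motives.'' \emph{Econometrica} 88: 1631--1660.
\item Malueg, D. A., and C. M. Snyder. 2006. ``Bounding the Relative Profitability of Price Discrimination.'' \emph{International Journal of Industrial Organization} 24: 995--1011.
\item McFadden, D. 1981. ``Econometric Models of Probabilistic Choice.'' In \emph{Structural Analysis of Discrete Data with Econometric Applications}, edited by C. Manski and D. McFadden. MIT Press.
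\item Vovk, V., and R. Wang. 2020. ``Combining p-Values via Averaging.'' \emph{Biometrika} 107: 791--808.
\item Wang, B., and R. Wang. 2011. ``The Complete Mixability and Convex Minimization Problems with Monotone Marginal Densities.'' \emph{Journal of Multivariate Analysis} 102: 1344--1360.
\item Wang, R., L. Peng, and J. Yang. 2013. ``Bounds for the Sum of Dependent Risks and Worst Value-at-Risk with Monotone Marginal Densities.'' \emph{Finance and Stochastics} 17: 395--417.
\item Zhang, H., P. Rusmevichientong, and H. Topaloglu. 2018. ``Multiproduct Pricing under the Generalized Extreme Value Models with Homogeneous Price Sensitivity Parameters.'' \emph{Operations Research} 66: 1559--1570.
\end{list}

\appendix
\section{Appendix}

\subsection{The constants $\beta_k$}\label{app:constants}

We have $\beta_k=k\inf_{r>1}f(r)$, where $f(r)=\ln r+k\ln r/(r-1)$. Its derivative is $\psi(r)/(r-1)^2$, where
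\[
\psi(r)=\frac{(r+k-1)(r-1)}{r}-k\ln r,\qquad
\psi(1)=0,\qquad
\psi'(r)=\frac{(r-1)(r-k+1)}{r^2}.
\]
For $k\le2$, $f$ is increasing, so $\beta_k=k^2$. For $k\ge3$, $\psi$ has a unique root $r_k>1$. This root exceeds $k-1$ and minimizes $f$, so
\begin{equation}\label{eq:rk}
k\ln r_k=\frac{(r_k+k-1)(r_k-1)}{r_k},\qquad
\beta_k=\frac{(r_k+k-1)^2}{r_k}.
\end{equation}
The first term of $f(r)$ is at least $\ln k$ when $r\ge k$, and the second is at least $\ln k$ when $r\le k$. Also $f(k\ln k)\sim\ln k$. Hence $\beta_k\sim k\ln k$ and $\rho_J\sim\frac12J^2\ln J$.

We use the following theorem of Wang and Wang (2011). Suppose a distribution has a monotone density on its support $[\ell,h]$, and its mean lies between $\ell+(h-\ell)/k$ and $h-(h-\ell)/k$, endpoints included. Then there are $k$ random variables with this distribution whose sum is almost surely constant.

\begin{lmm}\label{lmm:coupling}
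For each $k$ there are nonnegative random variables $X^k_1,\dots,X^k_k$ with sum one such that $\Pr[X^k_i\ge z]\le1/(\beta_kz)$ for all $i$ and all $z>0$.
\end{lmm}

\begin{proof}
The case $k=1$ is trivial. For $k=2$, take $X^2_1$ uniform on $[0,1]$ and use $z(1-z)\le1/4$.

For $k\ge3$, put $\ell=1/(r_k+k-1)$ and $h=r_k\ell$. Then $h+(k-1)\ell=1$ and $\beta_k=1/\ell+(k-1)/h$. We build a measure on $\R_+^k$ from two parts.

By \eqref{eq:rk}, the distribution with density proportional to $z^{-2}$ on $[\ell,h]$ has mean $1/k=\ell+(h-\ell)/k$. The theorem above thus gives a measure of mass $1/\ell-1/h$ under which the coordinates sum to one and each has density $z^{-2}$ on $[\ell,h]$. This is the first part.

For the second part, take for each $i$ the image of Lebesgue measure on $(0,1/h)$ under the map that sends $q$ to the point with $i$th coordinate $1/q$ and all other coordinates $1/(\beta_k-(k-1)q)$. Add these $k$ images. The sum of the coordinates is nonincreasing in $q$, because
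\[
\beta_k-(k-1)q\ge1/\ell\ge(k-1)/h\ge(k-1)q.
\]
It equals one at $q=1/h$, so it is always at least one.

The two parts have total mass $\beta_k$. Under their sum, the reciprocal of each coordinate is distributed as Lebesgue measure on $(0,\beta_k)$. Dividing the measure by $\beta_k$ gives a random vector with the required tails and with sum at least one. Dividing this vector by its sum preserves the tail bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:main}(b)}\label{app:sharp}

It suffices to treat $N=J$. For larger $N$, add identical copies of $a_1$ to its block. Only the cheapest copies are ever bought, so $V^U$ and $V^P$ do not change. Write $\rho=\rho_J$, and let $L$ be large.

\emph{Tastes.} Put $H_k=L^{J+1-k}$ for $k=1,\dots,J$. With probability $\beta_k/H_k$, the consumer belongs to group $k$ and has tastes
\[
\eps_n=\begin{cases}H_k(X_1^k+\dots+X_n^k)&\text{if }n\le k,\\0&\text{if }n>k.\end{cases}
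\]
These groups have total mass at most $\rho/L$. All other consumers have $\eps=0$. With the convention $\eps_0=0$,
\begin{equation}\label{eq:increment}
z\Pr[\eps_i-\eps_{i-1}\ge z]\le1+\rho/L\qquad\text{for all $i$ and all }z>0.
\end{equation}
Indeed, group $k$ contributes nothing to the left side if $H_k<z$, and at most $\beta_k/L$ if $H_k\ge Lz$. At most one group remains, and it contributes at most $1$ by Lemma~\ref{lmm:coupling}.

\emph{States.} Put $B_0=(J+1)\rho$ and $B_1=(J+1)(\rho+H_1)$. There are $J+1$ equally likely states. In state $\omega_i$, product $n$ has surplus
\[
s_n(\omega_i)=\begin{cases}-B_0&\text{if }n<i,\\ \rho&\text{if }n=i,\\-B_1&\text{if }n>i.\end{cases}
\]
Setting all costs equal to $B_1$ makes the values $v$ nonnegative.

\emph{Personalized pricing.} In state $\omega_i$ with $i\le J$, the common margin $\rho$ sells to everyone. In state $\omega_{J+1}$, set $m_n=H_n-B_0$. The net utility of $a_n$ is then $\eps_n-H_n\le0$, with equality for group $n$. So each group $k$ is willing to buy $a_k$, and the profit is at least $\sum_k\beta_k(1-B_0/H_k)$. Applying Lemma~\ref{lmm:secure} to full revelation gives
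\[
V^P\ge\rho\,(1-B_0/L).
\]

\emph{Uniform pricing.} Fix $m\ge0$ and any segmentation, and put $C=L^{1/3}$. Let $i$ be the first index with $m_i>C$, and let $i=J+1$ if there is none. Some segment has a belief $\mu$ with $\mu(\omega_i)\ge1/(J+1)$. In it, $s_n(\mu)\le0$ for $n<i$ and $s_n(\mu)\le-H_1$ for $n>i$.

The products $n>i$ therefore cannot sell at a positive margin. The products $n<i$ sell at a positive margin only to the $J$ groups, and together they earn at most $C\rho/L$.

It remains to consider product $i$ when $i\le J$. For large $L$ we have $m_i>C>\rho\ge s_i(\mu)$, so it too sells only to the groups. If $m_i\le C^2$, it earns at most $C^2\rho/L$. Suppose $m_i>C^2$, and put $s_0=m_0=0$. In every state $s_i-s_{i-1}\le\rho+B_0$, and also $m_{i-1}\le C$. A buyer of $a_i$ weakly prefers it to $a_{i-1}$, so he has
\[
\eps_i-\eps_{i-1}\ge m_i-C-\rho-B_0.
\]
By \eqref{eq:increment}, product $i$ earns at most
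\[
\Big(1+\frac\rho L\Big)\frac{C^2}{C^2-C-\rho-B_0}.
\]
These bounds do not depend on $m$ or on the segmentation. As $L\to\infty$, they give $V^U\le1+o(1)$, while $V^P\ge\rho-o(1)$. \qed

\subsection{Proof of Proposition~\ref{prp:converse}}\label{app:converse}

Clearly (i) implies (ii), and (iii) implies (i) by Proposition~\ref{prp:main}. We show that (ii) implies (iii).

\emph{Step 1: consequences of regularity.} Let $S=\{x:\ x_n>0\text{ for all }n,\ \one\cdot x<1\}$. Since the Hessian is positive definite, $\nabla G$ is injective and open, so its range lies in $S$. For $x\in S$, the function $G(u)-x\cdot u$ is coercive and thus has a minimizer. Hence $\nabla G$ is a $C^1$ diffeomorphism from $\R^N$ onto $S$.

Total demand $\one\cdot\nabla G(u)=\Pr[\max_n(u_n+\eps_n)\ge0]$ is nondecreasing in $u$ and always below one. An upper bound on $G(u)$ bounds every $u_n$ from above. It follows that
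\begin{equation}\label{eq:blowup}
G(u)\to\infty\quad\text{whenever}\quad\one\cdot\nabla G(u)\to1.
\end{equation}

By \eqref{eq:pistar}, $x(s)=\nabla G(s-m(s))$ is a subgradient of $\pi^*$ at $s$. It is continuous in $s$, so $\pi^*$ is $C^1$ with gradient $x(s)$. The first-order condition for $m(s)$ is
\begin{equation}\label{eq:foc}
m(s)=[\nabla^2G(u)]^{-1}\nabla G(u),\qquad\text{where }u=s-m(s).
\end{equation}
Thus $u$ determines $m(s)$ and hence $s$. The gradient of $\pi^*$ is therefore injective, and $\pi^*$ is strictly convex. Also $\pi^*>0$ because demand is positive, and $m(s)\ge0$ by uniqueness.

\emph{Step 2: optimal margins depend only on monopoly profit.} Let $s'\ne s''$ satisfy $\pi^*(s')=\pi^*(s'')=t$. Take two equally likely states with these surplus vectors. By Lemma~\ref{lmm:secure} and (ii), $V^U=V^P\ge t$. So for each integer $\nu\geq1$ there are a list $m^\nu$ and a segmentation with $\pi\ge t-1/\nu$ in every segment.

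Choose a segment that puts probability at least $1/2$ on the first state, and let $s^\nu$ be its surplus vector. By strict convexity, $\pi^*<t$ strictly between $s'$ and $s''$, so $s^\nu\to s'$. Put $x^\nu=\nabla G(s^\nu-m^\nu)$. By \eqref{eq:pistar},
\[
\pi^*(s)\ge t-1/\nu+(s-s^\nu)\cdot x^\nu\qquad\text{for all }s.
\]
Every limit point of $x^\nu$ is thus a subgradient of $\pi^*$ at $s'$. Hence $x^\nu\to x(s')$, and inverting $\nabla G$ gives $m^\nu\to m(s')$. The same argument gives $m^\nu\to m(s'')$. We conclude that $m(s)=M(\pi^*(s))$ for some function $M$.

\emph{Step 3: so does consumer surplus.} For $t>0$, let $\Sigma_t=\{s-M(t):\pi^*(s)=t\}$. Along each line parallel to $\one$, $\pi^*$ has a positive derivative and has range $(0,\infty)$. So $\Sigma_t$ is a connected $C^1$ hypersurface that meets every such line. At $u\in\Sigma_t$, the vector $\nabla G(u)=\nabla\pi^*(u+M(t))$ is normal to $\Sigma_t$. Hence $G$ equals a constant $g(t)$ on $\Sigma_t$. Since $G$ is strictly increasing along the same lines, $\Sigma_t=\{u:G(u)=g(t)\}$.

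The function $g$ is injective, because $u$ determines $s$ in \eqref{eq:foc}. It is continuous, because
\[
g(\pi^*(\lambda\one))=G(\lambda\one-m(\lambda\one)).
\]
As $\lambda\to-\infty$, the right side tends to zero, since $m\ge0$. As $\lambda\to\infty$, we have $\pi^*(\lambda\one)/\lambda\to1$. Convexity then gives $\one\cdot x(\lambda\one)\to1$, so the right side tends to infinity by \eqref{eq:blowup}. Thus $g$ is a homeomorphism of $(0,\infty)$, and every $u$ lies on some $\Sigma_t$. Since $t=M(t)\cdot\nabla G(u)$ there, \eqref{eq:foc} gives
\begin{equation}\label{eq:pde}
\nabla G(u)\cdot[\nabla^2G(u)]^{-1}\nabla G(u)=g^{-1}(G(u))\qquad\text{for all }u.
\end{equation}

\emph{Step 4: total demand depends only on consumer surplus.} Fix $u$ and put $x=\nabla G(u)$. For $1\le\lambda<1/(\one\cdot x)$, let $\gamma(\lambda)=G((\nabla G)^{-1}(\lambda x))$. The chain rule and \eqref{eq:pde} give $\gamma'(\lambda)=g^{-1}(\gamma(\lambda))/\lambda$. By \eqref{eq:blowup}, $\gamma$ tends to infinity at the right endpoint. Integrating,
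\[
\int_{G(u)}^\infty\frac{dz}{g^{-1}(z)}=-\ln\big(\one\cdot\nabla G(u)\big).
\]
Hence $\one\cdot\nabla G(u)=\chi(G(u))$ for some positive $C^1$ function $\chi$.

\emph{Step 5: the index.} Define $I(u)$ by $G(u-I(u)\one)=G(0)$. This function is nondecreasing and satisfies $I(u+\lambda\one)=I(u)+\lambda$. It is convex, because its epigraph is the convex set $\{(u,\lambda):G(u-\lambda\one)\le G(0)\}$. By Step 4, the functions $\lambda\mapsto G(u-I(u)\one+\lambda\one)$ and $\lambda\mapsto G(\lambda\one)$ both solve $\gamma'=\chi(\gamma)$ with $\gamma(0)=G(0)$. They therefore coincide. At $\lambda=I(u)$ we obtain
\[
G(u)=G(I(u)\one)=\E\max\big\{0,\ I(u)+\max_n\eps_n\big\},
\]
which is \eqref{eq:blocks} with one block. \qed

\end{document}
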